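# On the Number of Code Rates Needed in Buffered Amplify-and-Forward Relay Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**—This paper studies a half-duplex network in which $N$ parallel amplify-and-forward relays store analog packets and forward them in later fading states. The relays cannot re-encode, and the known throughput-optimal algorithm uses a separate code rate for every pair of first-hop and second-hop states. We ask how many rates are really needed. Under i.i.d. fading with a density, rounding to $m$ rates loses throughput of order at least $1/m$, both without buffering and when the optimal pairing of states is retained. We show that a different pairing absorbs the first-order rounding error. If the density satisfies a growth condition and a moment condition, and the buffers are unlimited, the smallest loss with $m$ rates is $\Theta(1/m^2)$. This covers independent Rayleigh links at all signal-to-noise ratios for every $N\ge2$. The optimal order is attained by back-pressure with one explicit set of rates that does not depend on the fading distribution.

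## I. Introduction

A relay that stores its received signal can choose the fading state in which to forward it. Jose, Ying and Vishwanath [1] characterized the resulting stability region for a network with two amplify-and-forward (AF) relays and a finite set $\mathcal F$ of link states. They achieved the region with a variant of back-pressure [2]. In their architecture, each of the $|\mathcal F|^4$ combinations of link states has its own virtual queue and its own code rate.

A virtual queue is only a label on a stored signal. A code rate is more expensive: it needs an encoder at the source, a decoder at the destination, and feedback that tells the source when to use it. It is therefore natural to ask how much throughput survives when only $m$ rates are available.

Finite rate sets have been studied in several related settings. On a single link, the margin left by rounding the rate can be reused through power control across states [3], [4], which the model of [1] excludes. For buffer-aided decode-and-forward relaying, optimal link selection is known for continuous rates [5], fixed rates [6] and a given finite set of rates [7]. There, each hop rounds its own rate. For one AF relay with unrestricted rates, it is optimal to pair the states of the two hops in sorted order [8]. We know of no earlier result on how the loss of buffered AF scales with the number of rates.

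Three features of buffered AF shape the answer:

1. The supportable rate of a packet depends on two slots, and the scheduler chooses which two.
2. A small change of partner changes this rate to first order, but changes the total throughput of an optimal pairing only to second order.
3. Each slot can be used only once, so packets cannot choose their partners independently.

Our main contributions are the following:

1. Under growth and moment conditions on the fading density, we show that an explicit set of fewer than $m$ rates comes within $O(1/m^2)$ of the unrestricted throughput. The algorithm of [1], run with these rates on a fine enough grid of states, attains this bound.
2. For every fading density with a finite logarithmic moment, we show that every policy with $m$ rates loses $\Omega(1/m^2)$, even if its rates change from slot to slot. Rounding alone loses $\Omega(1/m)$.

The proofs use Kantorovich duality and Alexandrov's theorem [9]. The local mechanism is that two uniform variables paired in opposite order have a constant sum. This is the simplest case of complete mixability [10], and our use of it resembles dithering [11]. Error bounds for discretized transport, such as [12], discretize the states. Here it is the value of the reward that is discretized.

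Section II describes the model. Section III treats the achievable rate and the cost of rounding. Section IV gives the algorithm and the main theorems, and Section V concludes. All proofs are in the Appendix.

## II. System Model

A source communicates with a destination through $N$ parallel relays, with no direct link. The network of [1] has $N=2$. The state of a slot is $\omega=(a,b)\in(0,\infty)^N\times(0,\infty)^N$. Here $a_n^2$ and $b_n^2$ are the full-power signal-to-noise ratios (SNRs) of the links into and out of relay $n$. We write $|\cdot|$ for the Euclidean norm and use natural logarithms.

A packet received in first-hop state $a$ and forwarded in second-hop state $b$ supports the rate $r(a,b)=\frac12\log(1+S(a,b))$, where
$$S(a,b)=\max_{0\le\sigma_n\le s_n}\frac{(a\cdot\sigma)^2}{1+|\sigma|^2},\qquad s_n=\frac{b_n}{\sqrt{1+a_n^2}}. \tag{1}$$
The maximum is over the relay powers. For $N=2$ this is the rate used in [1].

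In each slot, a scheduler that knows the current and past states takes one of three actions:

- It lets the source send a packet at some rate $\rho$. The relays store this packet, which we denote by $(a,\rho)$.
- It lets the relays jointly forward one stored packet $(a,\rho)$ with $\rho\le r(a,b)$, where $b$ is the current second-hop state. This delivers $\rho$ nats per symbol.
- It leaves the slot idle.

We make the following assumptions.

1. **Assumption 1:** The states are i.i.d., with law $\mu$ and density $p$, and $\mathbf E\log(1+|a|)<\infty$.
2. **Assumption 2:** The power limits hold in every slot. Each packet is a single codeword, is forwarded at most once, and is decoded on its own. The relay buffers are unlimited and initially empty.
3. **Assumption 3** (for achievability only): For some $K\ge0$, all $(a,b)$ and all $\theta\ge1$,
$$p(\theta a,b)\le\theta^Kp(a,b),\qquad p(a,\theta b)\le\theta^Kp(a,b). \tag{2}$$
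Moreover,
$$\Lambda:=\mathbf E\big[(1+|a|^4+|b|^4)(1+1/r(a,b))\big]<\infty. \tag{3}$$

*Remark 1:* Independent Rayleigh links with arbitrary mean SNRs satisfy Assumption 3 whenever $N\ge2$. Condition (2) holds with $K=N$. Using relay $n$ alone gives $S\ge S_n:=a_n^2b_n^2/(1+a_n^2+b_n^2)$. Hence $1/r\le2+2(S_1S_2)^{-1/2}$, and (3) follows because a Rayleigh amplitude has a finite inverse mean. A single Rayleigh relay does not satisfy (3).

The *throughput* of a policy is the upper limit of $T^{-1}$ times the expected sum of the rates delivered in the first $T$ slots. A policy *has $m$ rates* if, in each slot, the source's rate is chosen from a set of at most $m$ numbers, and this set is independent of the current state. A fixed set of $m$ codebooks is one example. A source that learns about the channel only through one of $m$ feedback messages per slot is another.

## III. Amplify-and-Forward Achievable Rate

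We first record some properties of (1). The optimal relay powers have a known form [13], [14], but we need derivative estimates as well. Put
$$\alpha=a\cdot\nabla_ar,\qquad\beta=b\cdot\nabla_br.$$
Let $r^\circ$ be the smooth rate function obtained by taking $\sigma=s$ in (1).

**Lemma 1.** *The function $r$ is continuously differentiable and nondecreasing in every gain. Moreover:*

*(a) $S\le N\min(|a|^2,|b|^2)$.*

*(b) $\dfrac{1-e^{-2r}}{1+|a|^2}\le\alpha\le1$ and $\dfrac{1-e^{-2r}}{1+|b|^2}\le\beta\le1$.*

*(c) There is a constant $L=L(N)\ge 1$ with the following property. If each $a_n$ changes by a factor at most $e^x$ and each $b_n$ by a factor at most $e^y$, then $\alpha$, $\beta$ and each $\partial r/\partial a_n>0$ change by a factor at most $e^{L(x+y)}$.*

*(d) There is a smooth function $\Phi(a,\zeta)$ on $(0,\infty)^{2N}$, with $\partial\Phi/\partial\zeta_n>0$ for all $n$, such that $r=\Phi(a,\nabla_ar)$ and $r^\circ=\Phi(a,\nabla_ar^\circ)$.*

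A *pairing* is a measure $\gamma$ on pairs of states $\omega=(a,b)$, $\omega'=(a',b')$ whose marginals satisfy $\gamma_1+\gamma_2\le\mu$. It records how often a source slot in state $\omega$ is combined with a relay slot in state $\omega'$. The continuous form of the linear program in [1] is
$$\lambda^*=\sup_\gamma\int r(a,b')\,d\gamma. \tag{4}$$
Under Assumptions 1–3, the theorems below confirm that $\lambda^*$ is the supremum of the stable arrival rates when the code rates are unrestricted.

**Lemma 2.** *Under Assumption 1, there are an optimal pairing $\gamma^*$ and prices $u,v\ge0$ such that*
$$u(a)+v(b')\ge r(a,b')\ \text{ for all }a,b',\qquad\lambda^*=\mathbf E\max\{u(a),v(b)\}. \tag{5}$$
*The inequality is an equality $\gamma^*$-almost everywhere. The marginals $\gamma_1^*$ and $\gamma_2^*$ are the restrictions of $\mu$ to $\{u(a)>v(b)\}$ and $\{v(b)>u(a)\}$, respectively. The price $u$ is a supremum of functions $(r(\cdot,b)-c)^+$ with $c\ge0$, and $v$ is a supremum of functions $(r(a,\cdot)-c)^+$ with $c\ge0$.*

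For a finite set $\mathcal R$ of rates, let $\lfloor r\rfloor_{\mathcal R}$ be the largest element of $\mathcal R\cup\{0\}$ not exceeding $r$. The next result gives the cost of rounding in two natural schemes. One is the synchronous benchmark of [1], whose throughput is $\frac12\mathbf E\,r(a,b)$. The other keeps the pairing $\gamma^*$.

**Proposition 1.** *Under Assumption 1, there is $c>0$ such that, for all $m\ge1$ and $|\mathcal R|\le m$,*
$$\mathbf E\big[r-\lfloor r\rfloor_{\mathcal R}\big]\ge\frac cm,\qquad\int\big(r-\lfloor r\rfloor_{\mathcal R}\big)\,d\gamma^*\ge\frac cm.$$

A simple example shows how a different pairing can do better. Suppose that locally the rate is $x+y$, where $x$ and $y$ are uniform on $[0,h]$, and that the available rates are the multiples of $h$. The sorted pairing $y=x$ loses $h/2$ on average. The reversed pairing $y=h-x$ loses nothing. The task is to carry out such reversals throughout the state space, where $r$ is nonlinear, the density is not flat, and the optimal pairing need not be smooth.

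## IV. Algorithm with $m$ Rates and Stability Analysis

Put $h=3/m$ and define
$$\mathcal R_m=\Big\{k2^jh:\ j\in\mathbb Z,\ k\in\{1,2,\dots\},\ k2^jh\le\tfrac12\log(1+4^j)\Big\}. \tag{6}$$
This set has fewer than $m$ elements, since
$$|\mathcal R_m|\le\frac1h\sum_{j\in\mathbb Z}2^{-j-1}\log(1+4^j)\le\frac{1+\frac52\log2}{h}<m.$$

Data arrive at the source in i.i.d. amounts, independent of the fading, with mean $\lambda$ and finite variance. Let $Q_s$ be the source backlog. We call the network *stable* if the time average of its expected total backlog is bounded.

Choose a grid $\mathcal F=\{0\}\cup\{\kappa^i:|i|\le i_0\}$ with $\kappa>1$. Let $\hat a,\hat b$ be the states rounded down to the grid in each coordinate. For $g=(g_s,g_d)\in\mathcal F^N\times\mathcal F^N$, put $\rho_g=\lfloor r(g_s,g_d)\rfloor_{\mathcal R_m}$. The relays keep a virtual queue, holding $Q_g$ packets, for each $g$ with $\rho_g>0$ and $\Pr(\hat b=g_d)>0$.

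**Back-pressure algorithm with $m$ rates:** In state $(a,b)$, consider the following actions.

- For each queue with $g_s=\hat a$, the source may send it a packet of rate $\rho_g$, padded if necessary. This action has weight $(Q_s-\rho_gQ_g)\rho_g$.
- For each queue with $g_d=\hat b$, the relays may forward one of its packets. This action has weight $\rho_g^2Q_g$.

Take an action of largest weight, or stay idle if no weight is positive. ∎

Up to normalization, this is the algorithm of [1] with a new table of rates. Every forwarded packet is decodable because $r$ is monotone.

**Theorem 1.** *Under Assumptions 1–3, there is a constant $C$, depending only on $N$ and $K$, with the following property. For every $m\ge1$ and every grid with $\kappa-1$ and $\kappa^{-i_0}$ sufficiently small (depending on $m$ and $\mu$), the algorithm is stable for all*
$$\lambda<\lambda^*-\frac{C\Lambda}{m^2}.$$

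**Theorem 2.** *Under Assumptions 1 and 2, there is $c=c(\mu)>0$ such that, for every $m\ge1$, every policy with $m$ rates has throughput at most $\lambda^*-c/m^2$.*

Together with Remark 1, these give the following.

**Corollary 1.** *Consider the four-node network of [1], or any network with $N\ge2$ parallel relays, under Assumption 2 and i.i.d. block fading with independent Rayleigh links. As $\epsilon\to0$, the number of code rates necessary and sufficient to come within $\epsilon$ of $\lambda^*$ is $\Theta(\epsilon^{-1/2})$. The number of fixed-length feedback bits per slot needed by the source is $\frac12\log_2(1/\epsilon)+O(1)$.*

By Proposition 1, rounding alone needs $\Omega(1/\epsilon)$ rates, and thus asymptotically at least twice as many feedback bits. The exponent in Corollary 1 does not depend on $N$. The algorithm never computes the reversed pairings, which appear only in its analysis. The scheduler still needs accurate channel knowledge, and the number of virtual queues grows as the grid is refined.

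## V. Conclusion

In a buffered AF network, the freedom to pair fading states also compensates for a coarse set of code rates. Under the stated conditions on the fading density, it reduces the loss with $m$ rates to order $1/m^2$, and no policy does better. We have not determined the leading constant, or the delay needed to approach it. Our achievability proof also leaves out the borderline case of a single Rayleigh relay.

## Appendix

### A. Proof of Lemma 1

We have
$$\frac{(a\cdot\sigma)^2}{1+|\sigma|^2}=\max_{t\ge0}\big\{|a|^2-t^2-|a-t\sigma|^2\big\}.$$
Maximizing over $\sigma$ first gives
$$S=|a|^2-\min_{t\ge0}\Big\{t^2+\sum_n(a_n-ts_n)_+^2\Big\}. \tag{7}$$
The unique minimizer solves $t=\sum_ns_n(a_n-ts_n)_+$. Hence
$$t=\max_{\emptyset\ne B\subseteq\{1,\dots,N\}}\frac{\sum_{n\in B}a_ns_n}{1+\sum_{n\in B}s_n^2}>0.$$
Put $z_n=\min(a_n,ts_n)$. Then $t^2=\sum_nz_n(a_n-z_n)$ and $S=\sum_na_nz_n=t^2+|z|^2$. By the envelope theorem, $r$ is continuously differentiable, with
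$$\frac{\partial r}{\partial a_n}=\frac{z_n(1+a_nz_n)}{(1+a_n^2)(1+S)},\qquad b_n\frac{\partial r}{\partial b_n}=\frac{z_n(a_n-z_n)}{1+S}. \tag{8}$$
This proves monotonicity and gives $\beta=t^2/(1+S)$.

Part (a) follows from $S\le|a|^2$ and $S\le(a\cdot s)^2\le(\sum_nb_n)^2$. Part (b) follows from (8), from $0<z_n\le a_n$, and from $t^2\le S\le t^2(1+|b|^2)$.

For (c), consider the positive functions whose logarithms are Lipschitz in the logarithms of the gains. This class contains $1$, $a_n$ and $b_n$. It is closed under sums, products, quotients, square roots, maxima and minima. It therefore contains $s_n$, $t$, $z_n$, $S$, $\partial r/\partial a_n$, $\alpha$ and $\beta$.

For (d), let $\chi$ be the inverse of $y\mapsto y(1+y)$ on $[0,\infty)$. With $\zeta=\nabla_ar$, (8) and $S=\sum_na_nz_n$ give
$$S=\sum_n\chi\big((1+S)a_n(1+a_n^2)\zeta_n\big).$$
For any positive $a$ and $\zeta$, the right side is concave and sublinear in $S$, and is positive at $S=0$. So the equation has a unique positive root, at which the right side has slope less than one. By the implicit function theorem, this root is smooth and has positive derivative in each $\zeta_n$. Define $\Phi=\frac12\log(1+S)$.

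For $r^\circ$, formula (7) holds without the positive parts. The same calculation then applies with $z_n=ts_n$. ∎

### B. Proof of Lemma 2

We use Kantorovich duality in the following form [9, Thm. 5.10]. Let $c$ be continuous, with $0\le c(\omega,\omega')\le k(\omega)+k(\omega')$ for a continuous integrable function $k$. Then some coupling $\Gamma$ of $\mu$ with itself maximizes $\int c\,d\Gamma$. The maximum equals $\mathbf E\varphi+\mathbf E\psi$ for integrable functions $\varphi,\psi$, with values in $\mathbb R\cup\{+\infty\}$, that satisfy $\varphi(\omega)+\psi(\omega')\ge c(\omega,\omega')$ everywhere.

Apply this with $c=\max\{r(a,b'),r(a',b)\}$ and $k=\frac12\log(1+|a|^2)$. Put $w=(\varphi+\psi)/2$. By symmetry, $w(\omega)+w(\omega')\ge c$, and in particular $w\ge0$.

Obtain $\gamma^*$ from $\Gamma/2$ by ordering each pair so that $c=r(a,b')$. Then $\gamma_1^*+\gamma_2^*=\mu$ and $\int r\,d\gamma^*=\mathbf Ew$. Define
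$$u(a)=\sup_{\omega'}\big(r(a,b')-w(\omega')\big)^+,\qquad v(b)=\sup_a\big(r(a,b)-u(a)\big)^+.$$
These functions are finite by Lemma 1(a). They satisfy $u+v\ge r$ and $\max\{u(a),v(b)\}\le w(a,b)$. Every pairing therefore obeys
$$\int r\,d\gamma\le\int u(a)\,d\gamma_1+\int v(b')\,d\gamma_2\le\mathbf E\max\{u,v\}\le\mathbf Ew,$$
with equality throughout for $\gamma^*$. This proves (5) and the equality on $\gamma^*$. It also shows that $\gamma_1^*$ is carried by $\{u\ge v\}$ and $\gamma_2^*$ by $\{v\ge u\}$.

It remains to exclude ties. Restrict $u$ to a ray, with coordinate $x=\log|a|$, and let $u'$ be its right derivative. We claim that
$$e^{Lx}u'(x)\ \text{is nondecreasing},\qquad u'(x)\ge\frac{1-e^{-2u(x)}}{1+|a|^2}. \tag{9}$$

By Lemma 1(c), each function $f=r(\cdot,b)-c$ is convex in the variable $-e^{-Lx}$. Hence so is $u$, which gives the first claim. For the second, suppose that $f(x)>0$ and $c\ge0$. Lemma 1(b) gives
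$$u(x+\delta)\ge f(x)+\delta\,\frac{1-e^{-2f(x)}}{1+e^{2x+2\delta}}.$$
Let $f(x)\to u(x)$ and then $\delta\to0$. The same argument proves (9) for $v$, with $|b|$ in place of $|a|$.

At a tie, $u(a)=v(b)\ge r(a,b)/2>0$. By (9), there is at most one such point on each ray for each $b$. Ties therefore have probability zero. ∎

### C. Proof of Theorem 1

In this proof, $C$ denotes constants that depend only on $N$ and $K$. We begin with a stable form of the example in Section III.

**Lemma 3.** *Let $F:[0,1]^2\to\mathbb R$ have all its difference quotients, in each variable separately, in $[e^{-\eta},e^\eta]$. Then there is a coupling $(X,Y)$ of two uniform variables on $[0,1]$ with $\Pr(F(X,Y)\in\mathbb Z)\ge1-6\eta$.*

*Proof:* On any horizontal or vertical segment of $[0,e^{-\eta})^2$, the function $F$ is strictly increasing and varies by less than one. So the subset of this square on which $F\in\mathbb Z$ is the graph of an injective map $\psi$, defined on some set $D$.

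On each level set of $F$, the inverse of $\psi$ is $e^{2\eta}$-Lipschitz. Place $e^{-2\eta}$ times Lebesgue measure on $D$, and lift it to the graph. Both marginals of the resulting measure are at most Lebesgue measure.

A point $x\in[0,e^{-\eta})$ belongs to $D$ if $[F(x,0),F(x,0)+e^{-2\eta})$ contains an integer. The map $x\mapsto F(x,0)$ has slope at least $e^{-\eta}$, and its range on this interval has length at most one. The excluded points therefore have measure at most $e^\eta(1-e^{-2\eta})$. Thus the lifted measure has mass at least
$$e^{-2\eta}(2e^{-\eta}-e^\eta)\ge1-6\eta.$$
Complete it to a coupling by pairing the remaining mass independently. ∎

**Step 1: Cells.** We partition the source slots $\{u(a)>v(b)\}$ into one-dimensional cells. Fix $b$, the direction of $a$, and a shell $2^{j-1}\le\sqrt N|a|<2^j$. Put $H=2^jh$.

In the coordinate $x=\log|a|$, the source slots in this shell form an interval, possibly empty. Let $x_0$ be its lower endpoint, corresponding to the vector $a_0$. By (5),
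$$2u(x_0)\ge u(x_0)+v(b)\ge r(a_0,b)>0.$$
By (9), we can therefore use $u$ as a coordinate on the interval.

The measure along the ray has density $p_1(x)=e^{Nx}p(a,b)$ in the coordinate $x$. In the coordinate $u$, its density is $q=p_1/u'$. Put $M=K+N+3L$ and
$$\phi(x)=q(x)e^{-Mx}=\big(p_1(x)e^{-(K+N)x}\big)\cdot\frac{e^{-3Lx}}{u'(x)}.$$
Both factors are nonincreasing, by (2) and (9).

Starting at $x_0$, cut the interval into *cells* on which $u$ increases by exactly $H$. This leaves at most one shorter cell. We ignore cells of zero mass.

Call a cell $I=[x_-,x_+)$ *regular* if it has full length and
$$\eta_I:=\log\frac{\phi(x_-)}{\phi(x_+)}\le1.$$
For all other cells, set $\eta_I=1$. Write $|I|=x_+-x_-$, and let osc denote supremum minus infimum. On a regular cell, the factorization of $\phi$ and (9) give
$$\operatorname{osc}_I\log u'+L|I|\le\eta_I,\qquad\operatorname{osc}_I\log q\le C\eta_I. \tag{10}$$

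Every cell has mass at most $H2^Me^{Mx_0}\phi(x_-)$. Every full cell satisfies $\eta_I\le2\big(1-\phi(x_+)/\phi(x_-)\big)$. The resulting sum over the full cells telescopes. Adding the short cell, we obtain
$$\sum_IH\eta_I\,\mathrm{mass}(I)\le3\cdot2^MH^2q(x_0).$$
By (9) and the lower bound on $u(x_0)$,
$$q(x_0)\le p_1(x_0)(1+|a_0|^2)\big(1+1/r(a_0,b)\big).$$

We also have $H\le2\sqrt N\,h|a_0|$. Using (2) and the monotonicity of $r$, we can bound the sum by
$$Ch^2\int_{x_0-\log2}^{x_0}|a|^2(1+|a|^2)\big(1+1/r(a,b)\big)\,p_1(x)\,dx.$$
As $j$ varies, these intervals cover each point at most twice. Sum over $j$, and integrate over $b$ and the direction of $a$.

Partition the relay slots into cells $J$ in the same way, using $v$ and the coordinate $y=\log|b'|$. Write $H_I,H_J$ for the values of $H$ on the cells containing $\omega,\omega'$. We have shown that
$$\int(H_I\eta_I+H_J\eta_J)\,d\gamma^*\le Ch^2\Lambda. \tag{11}$$

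**Step 2: A new pairing.** Take a pair from $\gamma^*$, with cells $I,J$ and radial coordinates $(x^*,y^*)$. If a point lies in a regular cell, resample it from the conditional law of that cell. Otherwise leave it unchanged. Whatever joint law we use for the two resampled points, the resulting pairing $\tilde\gamma$ has the same marginals as $\gamma^*$. Consequently,
$$\lambda^*-\int\lfloor r\rfloor_{\mathcal R_m}d\tilde\gamma=\int(u+v-r)\,d\tilde\gamma+\int\big(r-\lfloor r\rfloor_{\mathcal R_m}\big)\,d\tilde\gamma. \tag{12}$$
We bound both terms by a constant times the left side of (11).

*The first term.* The function $u+v-r$ attains its minimum, zero, at $(x^*,y^*)$. Almost surely, the prices are differentiable along their rays there. Hence $u'(x^*)=\alpha(x^*,y^*)$ and $v'(y^*)=\beta(x^*,y^*)$.

Suppose that both cells are regular, and put $\eta=\eta_I+\eta_J$. By Lemma 1(c) and (10), throughout $I\times J$ we have
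$$e^{-\eta}\le\frac{\alpha(x,y)}{u'(x)}\le e^\eta,\qquad e^{-\eta}\le\frac{\beta(x,y)}{v'(y)}\le e^\eta. \tag{13}$$
On the line $y=y^*$, the first bound holds with $\eta_I$ in place of $\eta$. On the line $x=x^*$, the second holds with $\eta_J$.

Say $H_I\le H_J$; the other case is symmetric. Move from $(x^*,y^*)$ to the new point, first in $y$ and then in $x$. Integration gives
$$u+v-r\le(e^{\eta_J}-1)H_J+(e^\eta-1)H_I\le C(H_I\eta_I+H_J\eta_J).$$
If only one cell is regular, only its point moves, and the corresponding one-line estimate gives the same bound. If neither is regular, then $u+v-r=0$.

*The second term.* Put $d=\min(H_I,H_J)$. By Lemma 1(a) and (6), every positive multiple of $d$ not exceeding a value of $r$ on $I\times J$ belongs to $\mathcal R_m$. The rounding loss is therefore at most $d$, and it is zero when $r\in d\mathbb Z$. If either cell is irregular, then $d\le H_I\eta_I+H_J\eta_J$, as required.

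Suppose that both cells are regular. In the coordinates $u$ and $v$, their lengths are integer multiples of $d$. Divide $I\times J$ into squares of side $d$, and choose one uniformly at random. By (13), Lemma 3 applies to $r/d$ on the rescaled square. This couples the uniform laws on $I$ and $J$ so that $r\in d\mathbb Z$ with probability at least $1-6\eta$.

By (10), each true conditional law is at least $e^{-C\eta}$ times the uniform law. Use the coupling above with probability $e^{-C\eta}$, and otherwise pair the residual laws independently. The expected rounding loss is then at most
$$Cd\eta\le C(H_I\eta_I+H_J\eta_J).$$

All these constructions are explicit and depend measurably on the cells. Combining (11) and (12),
$$\int\lfloor r\rfloor_{\mathcal R_m}\,d\tilde\gamma\ge\lambda^*-C\Lambda/m^2. \tag{14}$$

**Step 3: Passing to the grid.** Multiply both states of every pair in $\tilde\gamma$ by $\kappa$. The two marginals then sum to a law with density $p_\kappa$, and $p_\kappa\to p$ in $L^1$ as $\kappa\to1$.

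Let $\tau(\omega)=\min\{1,p(\omega)/p_\kappa(\omega)\}$ when all gains of $\omega$ lie in $[\kappa^{-i_0},\kappa^{i_0}]$, and let $\tau(\omega)=0$ otherwise. Multiplying the scaled measure by $\tau(\omega)\tau(\omega')$ gives a pairing for $\mu$. The mass removed is at most $\int(1-\tau)p_\kappa$, which tends to zero as $\kappa\to1$ and $\kappa^{-i_0}\to0$.

For each retained pair, rounding the scaled states down to the grid leaves them at least as large as the original states. Let $y_g$ be the mass of retained pairs with $(\hat a,\hat b')=g$. Since $\mathcal R_m$ is bounded, (14) implies that, on every sufficiently fine and wide grid,
$$\lambda_{\mathcal F}:=\sum_gy_g\rho_g\ge\lambda^*-2C\Lambda/m^2.$$
Because the $y_g$ come from a pairing, some randomized rule that depends only on the current state fills and serves each queue $g$, each with probability $y_g$ per slot.

**Step 4: Stability.** This is the drift argument of [1], [2]. For $V=Q_s^2+\sum_g(\rho_gQ_g)^2$,
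$$\mathbf E[\Delta V\mid Q]\le B+2\lambda Q_s-2\,\mathbf E[\text{chosen weight}\mid Q],$$
where $B$ is a finite constant.

Let $\lambda<\lambda_{\mathcal F}$, and choose $\delta\in(0,1)$ with $\lambda<(1-\delta)\lambda_{\mathcal F}$. Compare the algorithm with the following rule. With probability $1-\delta$, use the rule of Step 3. Otherwise pick a queue uniformly at random, and serve it if $g_d=\hat b$.

The expected weight of this rule is at least $(1-\delta)\lambda_{\mathcal F}Q_s+\delta'\sum_gQ_g$ for some $\delta'>0$. The algorithm's weight is no smaller. Hence, for some $\delta''>0$,
$$\mathbf E[\Delta V\mid Q]\le B-\delta''\Big(Q_s+\sum_gQ_g\Big).$$
Summing over time proves stability. ∎

### D. Proof of Theorem 2

In this proof, constants may depend on $\mu$.

**Step 1: The ideal rate is not locally constant.** By Lemma 1(b) and (c), $\nabla_ar(a,b)$ is locally Lipschitz in $a$, uniformly in $b$. Thus $u$ is locally semiconvex.

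We use Alexandrov's theorem [9, Thm. 14.25]. At almost every point, a locally semiconvex function has a second-order Taylor expansion. Its gradient, restricted to the set where it exists, is differentiable at that point, with derivative equal to the Hessian.

Wherever $\nabla u$ exists and has positive entries, define the *ideal rate*
$$r^*(a)=\Phi(a,\nabla u(a)).$$
For $\gamma^*$-almost every pair, $a$ is an Alexandrov point of $u$, and $\nabla u(a)=\nabla_ar(a,b')$. In particular, $r^*(a)=r(a,b')$.

Fix such a pair. The optimal powers in (1) are $\sigma_n=z_n/t>0$. So there is a positive vector $b^\circ\le b'$ with $r^\circ(a,b^\circ)=r(a,b')$. Put $f=r^\circ(\cdot,b^\circ)$. Then $f\le r(\cdot,b')\le u+v(b')$, with equality at $a$. Hence, at $a$,
$$\nabla f=\nabla u,\qquad D^2u-D^2f\succeq0.$$
Differentiate $r^*=\Phi(\cdot,\nabla u)$ and $f=\Phi(\cdot,\nabla f)$ at $a$, and subtract. With $\xi=\nabla_\zeta\Phi(a,\nabla u(a))$, this gives
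$$\nabla r^*=\nabla u+(D^2u-D^2f)\xi.$$
Both $\xi$ and $\nabla u$ have positive entries, so $\xi\cdot\nabla r^*>0$. At least one partial derivative of $r^*$ is therefore positive at $a$.

**Step 2: A set with uniform bounds.** The conclusions of Step 1 hold for almost every source slot. A countable decomposition now gives a set $A$, an index $n$ and a constant $k\ge1$ with the following properties.

- The event $E=\{a\in A,\ u(a)\ge v(b)+1/k\}$ has probability $p_0>0$.
- On $A$, all entries of $a$ and $\nabla u(a)$ lie in $[1/k,k]$, and the marginal density of $a$ is at most $k$.
- For $a\in A$ and $|z|\le1/(2k)$, we have $u(a+z)\le u(a)+\nabla u(a)\cdot z+k|z|^2$.
- If $a$ and $a+te_n$ lie in $A$, with $t>0$ and $e_n$ the $n$th unit vector, then $r^*(a+te_n)-r^*(a)\ge t/k$.

For the last property, first make the first-order expansion of $r^*$ uniform, and then restrict to a set of small diameter. Fubini's theorem gives
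$$\Pr\big(a\in A,\ |r^*(a)-\rho|\le\delta\big)\le C_1\delta\qquad\text{for all }\rho\in\mathbb R,\ \delta>0. \tag{15}$$

Suppose that a packet $(a,\rho)$, with $a\in A$, is delivered in state $b'$ with $u(a)+v(b')-\rho\le\epsilon$. Since $\rho\le r\le u+v$, both $u+v-r$ and $r-\rho$ are at most $\epsilon$.

Expand both sides of $r(a+z,b')\le u(a+z)+v(b')$. This yields
$$\big(\nabla_ar(a,b')-\nabla u(a)\big)\cdot z\le\epsilon+C|z|^2.$$
Taking $|z|=\sqrt\epsilon$ shows that the two gradients differ by $O(\sqrt\epsilon)$. By Lemma 1(d), there are constants $C_2$ and $\epsilon_0\in(0,1/k]$ such that
$$|\rho-r^*(a)|\le C_2\sqrt\epsilon\qquad\text{whenever }\epsilon\le\epsilon_0. \tag{16}$$

**Step 3: Accounting.** Fix a horizon $T$, and give each slot the value $W=\max\{u(a),v(b)\}$. Assign a loss to each slot as follows.

- If it creates a packet that is delivered by time $T$, in state $b'$, its loss is $[W-u(a)]+[u(a)+v(b')-\rho]$.
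- If it forwards a packet, its loss is $W-v(b)$.
- In every other case, its loss is $W$.

All losses are nonnegative. Their sum equals the total value of the slots minus the total rate delivered.

Let $\epsilon\le\epsilon_0$. Consider a slot in $E$ for which $r^*(a)$ is farther than $C_2\sqrt\epsilon$ from each of the rates available in that slot. Its loss is at least $\epsilon$. In the first case this follows from (16), and in the other two from the definition of $E$.

The set of available rates is independent of the current state. By (15), each slot is therefore of this kind with probability at least $p_0-C_1C_2m\sqrt\epsilon$. Choose
$$\sqrt\epsilon=\frac1m\min\Big\{\sqrt{\epsilon_0},\ \frac{p_0}{2C_1C_2}\Big\}.$$
Since $\mathbf EW=\lambda^*$, the throughput is at most $\lambda^*-p_0\epsilon/2=\lambda^*-c/m^2$. ∎

### E. Proof of Proposition 1

Suppose that a measure on $[0,\infty)$ has mass $p_0>0$ and density at most $D$. The set of points within distance $\delta$ above an element of $\mathcal R\cup\{0\}$ has mass at most $(m+1)D\delta$. Taking $\delta=p_0/(2(m+1)D)$ shows that the integrated rounding loss is at least $p_0^2/(4(m+1)D)$.

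It therefore suffices to find such a component in each of the two rate distributions. Under $\mu$, the rate $r(a,b)$ has a density, because it is continuously differentiable with $\alpha>0$. Truncating this density gives the component. Under $\gamma^*$, we have $r(a,b')=r^*(a)$. The pairs whose source slot lies in $E$ then give the component, by (15). ∎
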